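# A Short Proof of the Transfer Guarantee for Adversarial Contrastive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in self-supervised learning is how much an encoder trained without labels helps a later classification task. For Adversarial Contrastive Training (ACT), Duan et al. (2024) answer it with an end-to-end bound on the downstream error. We derive their bound from three short lemmas, with a faster rate and a larger success probability. The argument selects one well-aligned point in each target class and shows that the representations of these points are nearly orthogonal. One hypothesis needs repair: we show by a counterexample that the theorem is false as printed, and we prove its full conclusion under conditions on which the original proof already relies.

## 1 Introduction

Self-supervised methods learn an encoder from plentiful unlabeled data so that a downstream task can be solved with few labels. One common design rewards agreement between two augmented views $x_1,x_2$ of an input, and prevents collapse by pulling their cross-moment matrix toward the identity. ACT is a minimax method of this kind. After its inner maximization, the population loss is

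$$
\mathcal L(f)=\mathbb E_s\|f(x_1)-f(x_2)\|^2+\lambda\|\Sigma_s(f)-I_{d^*}\|_F^2,
\qquad \Sigma_s(f)=\mathbb E_s\big[f(x_1)f(x_2)^\top\big]. \tag{1}
$$

Theorem 4.2 of Duan et al. (2024), which we call the source paper, concerns the empirical minimizer of this loss over norm-constrained ReLU networks. It bounds the error of a linear probe fitted on a shifted target distribution. Its proof estimates within-class variances, transports class centers between domains, and compares their inner products with a random threshold involving a shrinking tolerance. A separate analysis controls the adversary and its random feasible set.

None of these steps is needed. Outside a small exceptional set, all views in a target class are mapped near the representation of a single point of that class. The second term of (1) then makes these representations nearly orthogonal, and the scores of the probe can be read off directly. Constant accuracy suffices for this argument, so no tolerance has to be tuned.

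The statement itself requires a correction. The source proof uses $\min\mathcal L=0$, obtained from an encoder that is well defined only if different cells of a certain partition share no views. This condition is missing from its Assumption 4.5. Without it the theorem fails (Proposition A.1), so we state it explicitly.

### 1.1 Related Work

**Guarantees based on augmentation quality.** Huang et al. (2023) introduced $(\sigma,\delta)$-augmentations. Three ideas used below come from their work and also appear in the source paper: restricting attention to well-aligned core points, joining two such points through nearby views, and passing from a second-moment matrix to a Gram matrix. For distribution-matching losses, Jiao et al. (2025; 2026a) prove population guarantees in the same framework, and the latter already uses a fixed alignment tolerance. The principle that tight, separated clusters need few labels appears in Galanti et al. (2022).

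**Comparison with existing analyses of ACT.** The revised version of the source paper (Duan et al., 2025) keeps the adversary in its risk decomposition and controls the downstream error through the square root of the loss. The review of Jiao et al. (2026b) also retains a term for the adversary's feasible set, and takes approximation within the constrained encoder class as a hypothesis. Our bound is linear in the loss, has no such term, and includes a proof of the constrained approximation. Like the source paper, we import two general facts about scalar ReLU networks, from Golowich et al. (2018) and Jiao et al. (2023). We assume no result about contrastive learning.

### 1.2 Contributions

- We prove the corrected theorem using one geometric lemma, one change of domain, and a standard bound for empirical risk minimization.
- The proof multiplies the exponent of the error rate by $7/2$, and makes the failure term due to the labeled sample size exponentially small.
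- We give a counterexample to the printed statement, and a bound that needs no partition assumption and displays the dependence on $\min\mathcal L$.

### 1.3 Organization

Section 2 recalls the estimator and the probe. Section 3 contains the assumptions, the theorems and an outline of the proof, and Section 4 concludes. The counterexample is in Appendix A and the complete proof is in Appendix B.

## 2 Adversarial Contrastive Training

### 2.1 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_\infty$ for the largest $\ell_1$-norm of a row of $V$. Let $\mathcal{NN}_k(W,L,\mathcal K)$ consist of the networks $\mathbb R^d\to\mathbb R^k$ of the form

$$
x\mapsto V_L\,\mathrm{ReLU}\big(V_{L-1}\cdots\mathrm{ReLU}(V_0x+b_0)\cdots+b_{L-1}\big)
$$

with width at most $W$ and $\|V_L\|_\infty\prod_{l<L}\max\{\|(V_l,b_l)\|_\infty,1\}\le\mathcal K$. The encoder class is

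$$
\mathcal F=\{f\in\mathcal{NN}_{d^*}(W,L,\mathcal K): B_1\le\|f\|\le B_2\text{ on }[0,1]^d\}.
$$

Every coordinate of $f\in\mathcal F$ belongs to $\mathcal{NN}_1(W,L,\mathcal K)$ and is $\mathcal K$-Lipschitz. Hence $f$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt{d^*}\,\mathcal K$.

### 2.2 Pretraining

The source law on $[0,1]^d$ is a mixture $P_s=\sum_{k=1}^Kp_s(k)P_s(k)$ of latent classes with positive weights. Let $\mathcal A$ be a family of $m$ maps of the cube into itself. The views of $x$ form the set $\mathcal A(x)=\{A(x):A\in\mathcal A\}$. A pair $(x_1,x_2)$ is obtained by applying two independent uniform elements of $\mathcal A$ to $x\sim P_s$. The sample $D_s$ consists of $n_s$ independent pairs.

Let $\widehat{\mathcal L}$ be (1) with expectations replaced by averages over $D_s$. ACT writes the penalty as $\sup\{\langle H,G\rangle_F:\|G\|_F\le\|H\|_F\}$, where $H$ is the cross-moment matrix minus the identity. By Cauchy–Schwarz this supremum equals $\|H\|_F^2$. The ACT estimator and its population counterpart are therefore exactly

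$$
\hat f_{n_s}\in\arg\min_{f\in\mathcal F}\widehat{\mathcal L}(f),\qquad
f^*\in\arg\min_{f\text{ measurable},\ B_1\le\|f\|\le B_2}\mathcal L(f).
$$

### 2.3 Downstream Task

A target observation $(z,y)$ has label $k$ with probability $p_t(k)$, and then $z\in[0,1]^d$ has law $P_t(k)$. The sample $D_t$ consists of independent observations $(z^{(i)},y_i)$, each with two random views $z^{(i)}_1,z^{(i)}_2$, and is independent of $D_s$. For an encoder $f$, set

$$
\hat\mu_k=\frac1{2n_t(k)}\sum_{i:\,y_i=k}\big(f(z_1^{(i)})+f(z_2^{(i)})\big),\qquad
Q_f(z)=\arg\max_{k\in[K]}\hat\mu_k^\top f(z),
$$

where $n_t(k)\ge1$ counts the labels equal to $k$ and ties go to the smallest index. The error is $\mathrm{Err}(Q_f)=P_t(Q_f(z)\ne y)$. Since the guarantee involves the counts $n_t(k)$, probabilities and expectations over $D_t$ are conditional on the labels.

## 3 Theoretical Analysis

### 3.1 Assumptions

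We use three standing conventions, each of which the source proof also needs.

- The identity belongs to $\mathcal A$. This is used in the proof of its Lemma B.1.
- We have $d^*\ge K$. Its Lemma B.4 requires $d^*>K$.
- We have $0<B_1<B_2$, as in Duan et al. (2025). If $B_1=B_2$, every $f\in\mathcal F$ is piecewise affine with constant norm, hence constant on the cube.

The first four assumptions are implied by Assumptions 4.1–4.4 of the source paper. Write $\alpha=r+\beta$ with $r\in\mathbb N_0$ and $\beta\in(0,1]$. Let $\mathcal H^\alpha$ consist of the restrictions to the cube of functions on $\mathbb R^d$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $\beta$-Hölder with constant $1$ for the sup-norm distance.

**Assumption 3.1.** Every coordinate of $f^*$ lies in $R\,\mathcal H^\alpha$ for a fixed $R\ge1$. (The source paper takes $R=1$.)

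**Assumption 3.2.** Every $A\in\mathcal A$ is $M$-Lipschitz.

**Assumption 3.3.** The family $\mathcal A=\mathcal A_{n_s}$ admits measurable *cores* $\widetilde C_t(k)$ of $P_t(k)$-probability at least $\sigma_t$, such that any two points of the same core have views within distance $\delta_t$ of each other. Moreover, $\sigma_t\to1$ as $n_s\to\infty$, and $\delta_t\le n_s^{-\frac{\tau+d+1}{2(\alpha+d+1)}}$ for some $\tau>0$.

The source paper also requires cores of probability $\sigma_s\le1$ in the source classes. We do not use them.

**Assumption 3.4.** For some $\nu,\varsigma>0$, with $\mathcal W$ the Wasserstein-1 distance,

$$
\rho:=\max_k\mathcal W(P_s(k),P_t(k))\le n_s^{-\frac{\nu+d+1}{2(\alpha+d+1)}},\qquad
\eta:=\max_k|p_s(k)-p_t(k)|\le n_s^{-\frac{\varsigma}{2(\alpha+d+1)}}.
$$

**Assumption 3.5.** (a) The source domain has a measurable partition $\mathcal P_1,\dots,\mathcal P_{d^*}$ with $B_2^{-2}\le P_s(\mathcal P_i)\le B_1^{-2}$. (b) The cube has a measurable partition $\mathcal V_1,\dots,\mathcal V_{d^*}$ such that $\mathcal A(x)\subseteq\mathcal V_i$ whenever $x\in\mathcal P_i$.

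Part (a) is Assumption 4.5 of the source paper, and part (b) is the repair. Lemma B.8 and Remark B.2 there assign the value $e_i/\sqrt{P_s(\mathcal P_i)}$ to every view of every point of $\mathcal P_i$, where $e_i$ is the $i$th basis vector. Part (b) says exactly that some measurable function does this.

Constants in $\lesssim$ and $\mathcal O(\cdot)$, and those denoted by $c,c_0,C$, may depend on $d,d^*,K,m,M,\alpha,R,\lambda,B_1,B_2$ and $\min_kp_s(k)$, all of which are fixed.

### 3.2 End-to-End Theoretical Guarantee

The architecture is that of the source paper. For a sufficiently large constant $c_0$, take

$$
W\ge c_0\,n_s^{\frac{2d+\alpha}{4(\alpha+d+1)}},\qquad
L\ge2\lceil\log_2(d+r)\rceil+2,\qquad
\mathcal K=n_s^{\frac{d+1}{2(\alpha+d+1)}}. \tag{2}
$$

**Theorem 3.1** (Theorem 4.2 of the source paper, corrected). *Under Assumptions 3.1–3.5 and (2), for any fixed depth $L$ and all sufficiently large $n_s$,*

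$$
\mathbb E_{D_s}\mathrm{Err}(Q_{\hat f_{n_s}})\le1-\sigma_t+\mathcal O\Big(n_s^{-\frac{\min\{\alpha,\nu,\varsigma\}}{8(\alpha+d+1)}}\Big)
$$

*with probability at least*

$$
\sigma_s-\mathcal O\Big(n_s^{-\frac{\min\{\alpha,\nu,\varsigma,\tau\}}{16(\alpha+d+1)}}\Big)-\mathcal O\Big(\frac1{\sqrt{\min_kn_t(k)}}\Big).
$$

Here the error constant also depends on $L$, as it does in the source proof through its Lemma B.10. We obtain Theorem 3.1 from the following bound, which makes this dependence explicit and does not use Assumption 3.5. Put

$$
\gamma=n_s^{-\frac{\min\{\alpha,\nu,\varsigma\}}{2(\alpha+d+1)}}.
$$

**Theorem 3.2.** *Under Assumptions 3.1–3.4 and (2), for all sufficiently large $n_s$ and every $\xi\in(0,1)$,*

$$
\mathbb E_{D_s}\mathrm{Err}(Q_{\hat f_{n_s}})\le1-\sigma_t+\frac C\xi\big(\mathcal L(f^*)+\sqrt L\,\gamma\big)
$$

*with probability at least $1-\xi-Ke^{-c\min_kn_t(k)}$ over $D_t$.*

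*Remark 3.3.* The remainder in Theorem 3.1 is $\gamma^{1/4}$, while our proof gives $\gamma^{7/8}$. The slack shows that the conclusion of Theorem 3.1 also holds for growing depths $L\lesssim\gamma^{-5/4}$, and with Assumption 3.5 replaced by $\mathcal L(f^*)\lesssim\gamma^{3/8}$.

### 3.3 Proof Sketch of Theorem 3.2

**Step 1.** We define a defect $\Delta(f)$ on the target domain, which measures poor alignment and the distance of the cross-moment matrix from the identity. Lemma B.1 shows deterministically that $\mathrm{Err}(Q_f)\le1-\sigma_t+C\Delta(f)$, provided most labeled points lie in their cores.

**Step 2.** Lemma B.2 changes the domain once, giving $\mathbb E_{D_t}\Delta(f)\lesssim\mathcal L(f)+\gamma$.

**Step 3.** Lemma B.3 gives $\mathbb E_{D_s}\mathcal L(\hat f_{n_s})\le\mathcal L(f^*)+C\sqrt L\,\gamma$. The inequalities of Hoeffding and Markov finish the proof.

## 4 Conclusions

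The transfer guarantee for ACT follows from the near-orthogonality of one representative per class, together with standard network estimates. The argument also shows the limits of the guarantee. The printed assumptions do not force the optimal loss to vanish, and it can vanish only when $d^*=K$ (Remark A.2). For larger representation dimensions, consistency requires a different link between augmentations and labels, which we do not provide.

## A Explanation of the Partition Assumption

This appendix explains the correction and is not used in the proof of the theorems.

**Proposition A.1.** *Let $K=2$, $d^*\ge2$, $B_1^2\le d^*\le B_2^2$ and $0<\lambda\le1/d^*$. There is a problem satisfying Assumptions 4.1–4.5 of the source paper, with disjoint classes, $\mathrm{id}\in\mathcal A$ and $\sigma_s=\sigma_t=1$, such that*

$$
\mathbb E_{D_s}\mathrm{Err}(Q_{\hat f_{n_s}})\ge\frac{4^{-d^*}}{2d^*}
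$$

*for infinitely many $n_s$ and every $D_t$. Hence its Theorem 4.2 is false as printed.*

Assumption 3.5(a) itself forces $B_1^2\le d^*\le B_2^2$, so every admissible choice of $B_1,B_2$ is covered.

*Proof.* Let $d=1$ and $m=2d^*$. Let $P_s=P_t$ be uniform on $\mathcal X=\{j/(m-1):0\le j<m\}$. Let $\mathcal A$ consist of the $m$ cyclic shifts of $\mathcal X$, extended to $[0,1]$ by linear interpolation. These maps are Lipschitz, and all points of $\mathcal X$ have the same views. Thus any division of $\mathcal X$ into two nonempty classes, used in both domains, satisfies the augmentation and shift assumptions with $\sigma_s=\sigma_t=1$ and $\delta_s=\delta_t=\rho=\eta=0$. A partition of $\mathcal X$ into pairs gives Assumption 3.5(a).

It remains to check smoothness. The two views are independent and uniform on $\mathcal X$. For any feasible $f$, with $a=\|\mathbb E_sf\|^2$,

$$
\begin{aligned}
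\mathcal L(f)&=2(\mathbb E_s\|f\|^2-a)+\lambda\big((a-1)^2+d^*-1\big)\\
&\ge2(B_1^2-a)_++\lambda\big((a-1)^2+d^*-1\big).
\end{aligned}
$$

Since $\lambda B_1^2\le1$, the last expression is smallest at $a_0=\max\{B_1^2,1\}\le d^*$. The feasible constant map $f^*=\sqrt{a_0/d^*}\,(1,\dots,1)^\top$ attains this value, and its coordinates lie in every $\mathcal H^\alpha$.

The encoder $\hat f_{n_s}$ does not depend on the labels. Since $m\ge d^*+2$, Radon's theorem divides $\mathcal X$ into two nonempty classes whose images under $\hat f_{n_s}$ have intersecting convex hulls. The two decision regions of any probe are disjoint convex subsets of $\mathbb R^{d^*}$, so for this labeling every probe has error at least $1/m$. There are fewer than $2^m$ labelings. For each $n_s$, one of them therefore has this property with probability at least $2^{-m}$ over $D_s$. Choose a labeling for which this happens infinitely often. ∎

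*Remark A.2.* Under Assumptions 3.1–3.4, $\mathcal L(f^*)\to0$ forces $d^*=K$. Indeed, at fixed depth Lemmas B.2 and B.3 give $\mathbb E\Delta(\hat f_{n_s})\to0$. For large samples, (5) below then holds with positive probability, and it implies $d^*-K<1$. The two premises $d^*>K$ and $\mathcal L(f^*)=0$ of the source proof are thus incompatible, so it matters that we allow $d^*=K$.

*Remark A.3.* The corrected assumptions can be satisfied. Take $d^*=K\ge2$, $P_t=P_s$, and disjoint compact classes with $B_1^2\le1/p_s(k)\le B_2^2$. Let $\mathcal A$ contain the identity and a Lipschitz map collapsing each class to one of its points. Then $\sigma_t=1$, $\delta_t=0$, and the classes serve as the cells $\mathcal P_k$. To obtain a smooth $f^*$ of zero loss, compose a smooth function equal to $k$ on class $k$ with a smooth curve in $\{B_1\le\|v\|\le B_2\}$ that passes through $e_k/\sqrt{p_s(k)}$ at time $k$.

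## B Deferred Proof

Fix the constants

$$
B=\max\{B_2,1\},\qquad p=\tfrac12\min_kp_s(k),\qquad\varepsilon=\frac p{100B^2}.
$$

Abbreviate $P_k=P_t(k)$ and $p_k=p_t(k)$. Let $\widehat P_k$ be the empirical law of the points $z^{(i)}$ with label $k$. By Assumptions 3.3 and 3.4, we may take $n_s$ so large that

$$
\Lambda\delta_t\le\varepsilon,\qquad\sigma_t\ge1-\varepsilon/2,\qquad\min_kp_k\ge p. \tag{3}
$$

Let $\Sigma_t(f)$ be the target analogue of $\Sigma_s(f)$, and define

$$
\omega_f(z)=\max_{u,u'\in\mathcal A(z)}\|f(u)-f(u')\|,\qquad
\Delta(f)=\|\Sigma_t(f)-I_{d^*}\|_F^2+\sum_{k=1}^K(P_k+\widehat P_k)(\omega_f>\varepsilon).
$$

### B.1 A Deterministic Bound on the Misclassification Rate

**Lemma B.1.** *If $\widehat P_k(\widetilde C_t(k))\ge1-\varepsilon$ for all $k$, then every $f\in\mathcal F$ satisfies*

$$
\mathrm{Err}(Q_f)\le1-\sigma_t+\Delta(f)/\varepsilon^2.
$$

*Proof.* We may assume $\Delta(f)\le\varepsilon^2$, since otherwise the bound exceeds $1$. The set $G_k=\widetilde C_t(k)\cap\{\omega_f\le\varepsilon\}$ then has mass at least $1-2\varepsilon$ under both $P_k$ and $\widehat P_k$. Pick any $a_k\in G_k$ and put $c_k=f(a_k)$.

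For $z\in G_k$, choose views $v\in\mathcal A(z)$ and $v'\in\mathcal A(a_k)$ with $\|v-v'\|\le\delta_t$. The triangle inequality along $u,v,v',a_k$ gives

$$
\|f(u)-c_k\|\le\omega_f(z)+\Lambda\delta_t+\omega_f(a_k)\le3\varepsilon\qquad\text{for all }u\in\mathcal A(z). \tag{4}
$$

For $z\notin G_k$ the left side is at most $2B$. Its average over the views of class $k$, in the population or in the sample, is therefore at most $3\varepsilon+4B\varepsilon\le7B\varepsilon$.

Let $U$ be the $d^*\times K$ matrix with columns $\sqrt{p_k}\,c_k$. Since $\|f(u)f(u')^\top-c_kc_k^\top\|_F\le B\|f(u)-c_k\|+B\|f(u')-c_k\|$, averaging yields

$$
\|\hat\mu_k-c_k\|\le7B\varepsilon,\qquad\|\Sigma_t(f)-UU^\top\|_F\le14B^2\varepsilon.
$$

Also $\|\Sigma_t(f)-I_{d^*}\|_F\le\varepsilon$. Expanding the squared norms as traces, we obtain

$$
\|U^\top U-I_K\|_F^2+(d^*-K)=\|UU^\top-I_{d^*}\|_F^2\le(15B^2\varepsilon)^2. \tag{5}
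$$

The entries of $U^\top U$ are $\sqrt{p_kp_l}\,c_l^\top c_k$, and $d^*\ge K$. Hence

$$
\big|c_l^\top c_k-\mathbf 1\{l=k\}/p_k\big|\le15B^2\varepsilon/p=0.15.
$$

For $z\in G_k$, (4) with $u=z$ gives

$$
|\hat\mu_l^\top f(z)-c_l^\top c_k|\le B\|\hat\mu_l-c_l\|+B\|f(z)-c_k\|\le10B^2\varepsilon\le0.1.
$$

Thus class $k$ scores at least $3/4$ at $z$, and every other class scores at most $1/4$. All of $G_k$ is classified correctly, so

$$
\mathrm{Err}(Q_f)\le\sum_kp_kP_k(G_k^c)\le1-\sigma_t+\Delta(f).\qquad∎
$$

### B.2 Connection Between the Two Domains

**Lemma B.2.** *Every fixed $f\in\mathcal F$ satisfies $\mathbb E_{D_t}\Delta(f)\lesssim\mathcal L(f)+\gamma$.*

*Proof.* Let $h$ be a bounded Lipschitz map from the cube to a Euclidean space. Coupling $P_t(k)$ with $P_s(k)$ for each $k$, and then changing the mixture weights, gives

$$
\|\mathbb E_th-\mathbb E_sh\|\le\rho\,\mathrm{Lip}(h)+K\eta\sup\|h\|. \tag{6}
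$$

Put $\bar f=\frac1m\sum_{A\in\mathcal A}f\circ A$. The two views are conditionally independent, so $\Sigma_s(f)=\mathbb E_s\bar f\bar f^\top$ and $\Sigma_t(f)=\mathbb E_t\bar f\bar f^\top$. Both $\bar f$ and $\omega_f$ are bounded by $2B$ and are $2M\Lambda$-Lipschitz. For $h=\bar f\bar f^\top$ and for $h=\omega_f^2$, the right side of (6) is therefore $\lesssim\mathcal K\rho+\eta\le2\gamma$.

On the source domain, $\|\Sigma_s(f)-I_{d^*}\|_F^2\le\mathcal L(f)/\lambda$. Moreover $\mathbb E_s\omega_f^2\le m^2\mathcal L(f)$, because a pair of views attaining $\omega_f$ is drawn with probability at least $m^{-2}$. Since $\gamma\le1$, it follows that

$$
\|\Sigma_t(f)-I_{d^*}\|_F^2+\mathbb E_t\omega_f^2\lesssim\mathcal L(f)+\gamma.
$$

Finally, $\mathbb E_{D_t}\widehat P_k=P_k$. By Markov's inequality and (3), the sum in $\Delta(f)$ has expectation at most $2\mathbb E_t\omega_f^2/(p\varepsilon^2)$. ∎

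### B.3 Preliminaries for Error Analysis

For a class $\mathcal G$ of real functions, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\frac1n\sum_{i\le n}\zeta_ig(X_i)|$, with i.i.d. inputs $X_i$ and independent uniform signs $\zeta_i$. We use three published facts.

**(F1) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If $|g|\le b$ for all $g\in\mathcal G$, then

$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i\le n}g(X_i)^2-\mathbb Eg(X_1)^2\Big|\le8b\,\mathfrak R_n(\mathcal G).
$$

**(F2) Complexity** (Golowich et al., 2018, in the form of Jiao et al., 2023, Proposition 2.1 and Lemma 2.3). For inputs in $[0,1]^d$,

$$
\mathfrak R_n(\mathcal{NN}_1(W,L,\mathcal K))\le\mathcal K\sqrt{2(L+2+\log(d+1))/n}.
$$

**(F3) Approximation** (Jiao et al., 2023, Theorem 3.2 and Proposition 2.5). There are $c_1,C_1$, depending only on $d$ and $\alpha$, with the following property. If $\mathcal K\ge1$, $W\ge c_1\mathcal K^{(2d+\alpha)/(2d+2)}$ and $L\ge2\lceil\log_2(d+r)\rceil+2$, then every function in $\mathcal H^\alpha$ is within $C_1\mathcal K^{-\alpha/(d+1)}$ of some member of $\mathcal{NN}_1(W,L,\mathcal K)$, uniformly on the cube. Stacking $k$ members of this class gives a member of $\mathcal{NN}_k(kW,L,\mathcal K)$.

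### B.4 Bound on the Pretraining Loss

**Lemma B.3.** *For all sufficiently large $n_s$, we have $\mathbb E_{D_s}\mathcal L(\hat f_{n_s})\le\mathcal L(f^*)+C\sqrt L\,\gamma$.*

*Proof.* For any fixed $g\in\mathcal F$, the inequality $\widehat{\mathcal L}(\hat f_{n_s})\le\widehat{\mathcal L}(g)$ gives

$$
\mathcal L(\hat f_{n_s})\le\mathcal L(g)+2\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathcal L(f)|. \tag{7}
$$

*Statistical error.* Let $F=(f(x_1),f(x_2))\in\mathbb R^{2d^*}$. The loss $\mathcal L(f)$ is a fixed quadratic polynomial in the moments $\mathbb E_sF_iF_j$, and $\widehat{\mathcal L}(f)$ is the same polynomial in the empirical moments. All these moments lie in $[-B^2,B^2]$, where the polynomial is Lipschitz. Write $4F_iF_j=(F_i+F_j)^2-(F_i-F_j)^2$. Each class $\{F_i\pm F_j:f\in\mathcal F\}$ is bounded by $2B$ and has complexity at most twice the bound in (F2). Applying (F1) and summing over $i,j$ yields

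$$
\mathbb E_{D_s}\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathcal L(f)|\lesssim\mathcal K\sqrt{L/n_s}.
$$

*Approximation error.* To respect the constraint $B_1\le\|g\|\le B_2$, we first move $f^*$ toward the middle of this shell. Put $b=(B_1+B_2)/2$, $w=(B_2-B_1)/2$, and

$$
h_\theta=(1-\theta)f^*+\theta b\,f^*/\|f^*\|,\qquad0\le\theta\le1.
$$

On the cube, $\|h_\theta-f^*\|\le\theta w$ and $B_1+\theta w\le\|h_\theta\|\le B_2-\theta w$.

On the shell, $v\mapsto v/\|v\|$ agrees with a smooth compactly supported map $\psi$. By the chain rule, each derivative of $\psi\circ f^*$ of order at most $r$ is a finite sum of products of bounded $\beta$-Hölder functions. So the coordinates of $h_\theta$ lie in $R'\mathcal H^\alpha$ for a constant $R'\ge1$ independent of $\theta$.

Apply (F3) to each coordinate of $h_\theta/R'$, with width $\lfloor W/d^*\rfloor$ and norm bound $\mathcal K/R'$, as (2) permits. Stack the networks and multiply the output by $R'$. This gives $g\in\mathcal{NN}_{d^*}(W,L,\mathcal K)$ with

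$$
\sup\|g-h_\theta\|\le\kappa:=C\mathcal K^{-\alpha/(d+1)},
$$

where $C$ does not depend on $\theta$. Choose $\theta=\kappa/w$, which is at most $1$ for large $n_s$. Then $g\in\mathcal F$ and $\sup\|g-f^*\|\le2\kappa$. The moments of $g$ and $f^*$ differ by at most $4B\kappa$, so $\mathcal L(g)-\mathcal L(f^*)\lesssim\kappa$.

Substitute both estimates into (7), and use

$$
\mathcal K/\sqrt{n_s}=\mathcal K^{-\alpha/(d+1)}=n_s^{-\frac\alpha{2(\alpha+d+1)}}\le\gamma.\qquad∎
$$

### B.5 The Proof of the Main Theorems

*Proof of Theorem 3.2.* By (3) and Hoeffding's inequality, the hypothesis of Lemma B.1 fails with probability at most $K\exp(-\varepsilon^2\min_kn_t(k)/2)$. This hypothesis involves only $D_t$. When it holds, we may apply the lemma to $\hat f_{n_s}$ and average over $D_s$:

$$
\mathbb E_{D_s}\mathrm{Err}(Q_{\hat f_{n_s}})\le1-\sigma_t+Z/\varepsilon^2,\qquad Z:=\mathbb E_{D_s}\Delta(\hat f_{n_s}).
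$$

The two samples are independent, so Fubini's theorem and Lemmas B.2 and B.3 give

$$
\mathbb E_{D_t}Z\lesssim\mathbb E_{D_s}\mathcal L(\hat f_{n_s})+\gamma\lesssim\mathcal L(f^*)+\sqrt L\,\gamma.
$$

By Markov's inequality, $Z\le\xi^{-1}\mathbb E_{D_t}Z$ with probability at least $1-\xi$. A union bound completes the proof. ∎

*Proof of Theorem 3.1.* Let $f$ equal $e_i/\sqrt{P_s(\mathcal P_i)}$ on $\mathcal V_i$, which is the encoder intended in the source paper. By Assumption 3.5, it satisfies $B_1\le\|f\|\le B_2$, is constant on the views of each source point, and has $\Sigma_s(f)=\sum_ie_ie_i^\top=I_{d^*}$. Hence $\mathcal L(f^*)=\mathcal L(f)=0$.

Apply Theorem 3.2 with $\xi=\gamma^{1/8}$. The remainder is $\mathcal O(\gamma^{7/8})$, and

$$
\gamma^{7/8}\le\gamma^{1/4}=n_s^{-\frac{\min\{\alpha,\nu,\varsigma\}}{8(\alpha+d+1)}}.
$$

The success probability is at least $1-\gamma^{1/8}-Ke^{-c\min_kn_t(k)}$. This implies the stated probability, because

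$$
\sigma_s\le1,\qquad
\gamma^{1/8}\le n_s^{-\frac{\min\{\alpha,\nu,\varsigma,\tau\}}{16(\alpha+d+1)}},\qquad
Ke^{-c\min_kn_t(k)}\lesssim\frac1{\sqrt{\min_kn_t(k)}}.\qquad∎
$$
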